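# SWIFT: Learning Unseen Extreme Events of Randomly Forced Flows at a Near-Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow model used for control must remain accurate under maneuvers and sustained gusts that never occurred in training. We present SWIFT (Short-Window Identification with Fourier Terms), which learns such a model from one trajectory of length $T$, driven by random inputs of arbitrarily small fixed amplitude. It applies to dissipative, irreducible hidden Markov dynamics with compact transition operators, entire dependence on the input, and sensors with finitely many values. For every $\varepsilon>0$ and large $T$, suitably tuned SWIFT predicts the next reading with relative error $O(T^{-1/2+\varepsilon})$. With high probability, this holds simultaneously after every input–output record longer than a multiple of $\log T$, with inputs in any prescribed compact set. Thus the probabilities of exponentially rare events lasting up to $T^{1/2-2\varepsilon}$ steps are learned within a factor $1+o(1)$, under every feedback law. We verify the assumptions at every viscosity for two models: 2D Navier–Stokes flow with white noise on as few as four modes, actuation on the forced modes and smooth sensors; and 3D Leray–Hopf flow kicked at random times by Gaussian gusts with a Kolmogorov spectrum. The exponent $1/2$ is optimal. The threshold on $T$ is not explicit.

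---

Model-based reinforcement learning is attractive for flight in turbulence because a model fitted to safe experiments can be reused in other conditions. Lale et al.[1] demonstrated this with FALCON, which fits a sparse Fourier model to short sensor histories and uses it to regulate lift in a turbulent wake. They prove a uniform learning rate $T^{\varepsilon-1/2}$, assuming that the measurements obey a sufficiently smooth finite-order autoregression and that the data are persistently exciting. These properties are not known for a fluid seen through a few sensors. Can a gentle experiment on such a flow determine its response to sequences of inputs and disturbances that the experiment never produced?

General results suggest that it cannot do so quickly. Accuracy $T^{-1/2}$ requires a memory of order $\log T$ multiplied by the mixing time, and most records of that length are absent from the data. Hu and Wager[2] show that, under mixing and overlap alone, the optimal exponent for evaluating even one new policy tends to zero as mixing slows. Direct estimates of large deviation functions likewise fail beyond the sampled range[3]. Stronger guarantees use finite rank with conditioning or coverage assumptions[4,5], or the ability to sample after any chosen history[6].

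In this article, we show that the answer is positive for randomly forced Navier–Stokes flows, with no loss in the exponent. The reason is compactness of the transition operator. It implies that records of length $\ell$ determine longer records up to an error that is *superexponentially* small in $\ell$, while estimation errors grow only *subexponentially* with the length. We turn this principle into an estimator that needs no governing equations, resets, observability condition, or bound on the hidden dimension.

## Results

### The SWIFT framework

SWIFT has a warm-up phase and a prediction phase. During warm-up, it applies weak inputs with random phases. It fits the probabilities of short records on an $\ell_1$-constrained Fourier basis in these phases, and continues the fit to larger inputs.

To predict after a long record, SWIFT reads it backward in short blocks. At each block, an $\ell_1$-penalized regression expresses the part already read as a signed combination of short records. It stops when older blocks no longer affect the prediction.

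The frequency constraint comes from FALCON[1], and the continuation step follows stable analytic extrapolation[7]. Expressing histories through a spanning set, with a convex projection at each step, is an idea used by Liu and Moitra[6]. Our main ingredient, Lemma 10, shows that the short records are already a stable spanning set in infinite dimension. Its antecedents are the determination of finite hidden Markov chains by short records[8] and the quasialgebraicity of a single compact operator[9].

### Flow models

In both models, the viscosity $\nu>0$ is arbitrary and the actuation is $\mathsf f(u)=\mathsf f_0+\sum_{i=1}^du_i\mathsf f_i$. The sensors report the value $y$ with probability $g_y(x)$ in state $x$.

**Two dimensions.** The vorticity $x$, with associated velocity $v$, evolves in the mean-zero subspace of $L^2(\mathbb T^2)$ by
$$dx=\big(\nu\nabla^2x-v\cdot\nabla x+\mathsf f(u)\big)\,ds+dZ .$$
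The translation-invariant Brownian forcing $Z$ acts on a finite symmetric set of wave vectors that generates $\mathbb Z^2$ and contains two different lengths, such as $\pm(1,0),\pm(1,1)$. The $\mathsf f_i$ lie in the span of the forced modes, and each input is held for unit time. Each $g_y$ is $C^1$, has bounded derivative, and is not identically zero.

**Three dimensions.** Consider a smooth bounded domain with no-slip walls and Stokes operator $\mathsf A$. Let $S_s(x)$ be any jointly measurable choice of unforced Leray–Hopf solutions with initial velocity $x$, satisfying the strong energy inequality. The state evolves by
$$x_t=S_{s_t}(x_{t-1})+\mathsf f(u_t)+Z_t .$$
Here $\mathsf f_i\in\operatorname{dom}\mathsf A$, the times $s_t$ are uniform on $[1,2]$, and the gusts $Z_t$ have law $\gamma=\mathcal N(0,\sigma^2\mathsf A^{-11/6})$ with $\sigma>0$, all independently. This covariance gives the $k^{-5/3}$ energy spectrum. The $g_y$ are any measurable functions with $\gamma(g_y)>0$, so exact threshold sensors are allowed. Uniqueness and global regularity are not assumed.

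### Generalization beyond the training data

Theorem 5 bounds the prediction error over all sufficiently long records, however unlikely. Corollary 6 deduces relative accuracy for rare events and near-optimal control for every bounded stage cost, all from the same data. Theorem 7 covers both flow models. Proposition 8 shows that exponentially fading memory alone would not give these conclusions.

**Table 1 | Guarantees for partially observed systems**

| Work | System | Data | Guarantee |
|---|---|---|---|
| [1] | Smooth finite-order autoregression | Persistently exciting | Uniform error $T^{\varepsilon-1/2}$ |
| [2] | Mixing time $t_0$ | Action overlap $e^\zeta$ | One policy value, error $T^{-1/(2+t_0\zeta)}$ |
| [4] | Finite rank, well conditioned | Passive | Total variation |
| [6] | Finite rank | Conditional queries | Total variation |
| This work | Assumptions 1–4, infinite rank allowed | One weakly excited trajectory | Relative error $T^{\varepsilon-1/2}$ on all long records |

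## Discussion

Fading memory explains why a history of length $C\log T$ is enough for prediction. Compactness explains why windows of length $\alpha\log T$, with $\alpha$ arbitrarily small, are enough for learning. The data cover such windows thoroughly, which is what permits extrapolation.

The guarantee is asymptotic. Its threshold depends on the flow and on the ratio of deployment to training amplitudes, and may be enormous. It therefore does not explain the particular training time reported in [1]. The rare events covered are long combinations of individually possible readings, such as a threshold exceedance that persists for $n$ samples. Viscosity and gust statistics must be the same in training and deployment, and the proofs use the random forcing. Explicit dependence on the Reynolds number remains open.

## Methods

### Overview

The hidden state lies in a standard Borel space $\mathcal X$. Inputs lie in a compact set $\mathcal U\subset\mathbb R^d$ containing a training cube $[-r,r]^d$ with $r>0$. Readings lie in a finite set $\mathcal Y$. The system is
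$$x_t\sim P_{u_t}(x_{t-1},\cdot),\qquad \mathbb P(y_t=y\mid x_t)=g_y(x_t).$$

A *letter* is a pair $a=(u,y)$. A *record* is a possibly empty string $w=a_1\cdots a_n$, of length $|w|=n$. Define
$$M_a\varphi=P_u(g_y\varphi),\qquad M_w=M_{a_1}\cdots M_{a_n},\qquad \beta_w=M_w1 .$$
Under an initial law $\pi$, the number $\pi(\beta_w)$ is the probability of the readings in $w$ when its inputs are applied. Under any causal controller, the conditional laws of the state and of the next reading are
$$\pi^w=\frac{\pi M_w}{\pi(\beta_w)},\qquad p_\pi(y\mid w,u)=\pi^w(\beta_{(u,y)}).$$

### SWIFT algorithm

Given $T$, $\varepsilon\in(0,1/2)$ and a tuning constant $\alpha>0$, put $\varepsilon_1=\varepsilon/5$, $\chi=2\max_{u\in\mathcal U}|u|_\infty/r$, and
$$\ell=\lfloor\alpha\log T\rfloor,\quad N=\Big\lceil\frac{\varepsilon_1\log T}{\log(4\chi)}\Big\rceil,\quad \delta=T^{-1/2+3\varepsilon_1},\quad \tau=T^{-1/2+4\varepsilon_1}.$$
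Let $\mathcal S$ be the set of records of length at most $\ell$, and let $\mathsf T_k$ be the Chebyshev polynomials.

**Algorithm 1. SWIFT**

*Warm-up.*

1. For $T$ steps, apply inputs with coordinates $r\cos\vartheta$, using independent uniform phases. Split the run into $m=\lfloor T/(3\ell)\rfloor$ blocks of length $3\ell$. List the phases of block $j$ in time order as $\vartheta_{j,1},\vartheta_{j,2},\dots$
2. For $1\le n\le3\ell$, $\mathbf y\in\mathcal Y^n$ and $k\in\mathbb N_0^{dn}$ with $\|k\|_1\le N$, compute
$$\hat\Theta_{k,\mathbf y}=\frac{2^{\|k\|_0}}m\sum_{j=1}^m\mathbf 1\{\text{block $j$ begins with readings }\mathbf y\}\prod_{i=1}^{dn}\cos(k_i\vartheta_{j,i}).$$
3. For a record $v$ with inputs $\mathbf u\in\mathcal U^n$ and readings $\mathbf y$, set $\hat q(v)=\sum_k\hat\Theta_{k,\mathbf y}\prod_{i=1}^{dn}\mathsf T_{k_i}(\mathbf u_i/r)$. Set $\hat q(\emptyset)=1$ and
$$\hat G_b(v,z)=\frac{\hat q(vbz)}{\hat q(v)\hat q(z)},\qquad v,b,z\in\mathcal S .$$

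*Prediction after $w$, for the input $u$.* Write $w=\cdots b_2b_1$ in blocks of length $\ell$, and set $F_0^y=\hat G_{(u,y)}(\cdot,\emptyset)$. For $j=0,1,\dots$:

4. Put $\hat p_j(y\mid v)=F_j^y(v)/\sum_{y'}F_j^{y'}(v)$. If $|\hat p_j(y\mid v)-\hat p_j(y\mid\emptyset)|\le3\tau$ for all $y$ and $v\in\mathcal S$, return $\hat p(\cdot\mid w,u)=\hat p_j(\cdot\mid\emptyset)$.
5. Otherwise, for each $y$, choose a finitely supported $\theta\in\mathbb R^{\mathcal S}$ that minimizes
$$\|F_j^y-\hat G_\emptyset\theta\|_\infty+\delta\|\theta\|_1 \tag{1}$$
within a factor of two. Set $F_{j+1}^y=\hat G_{b_{j+1}}\theta$.

If a step is undefined, return the uniform distribution.

When deployment uses a finite subset of $\mathcal U$, we restrict $\mathcal S$ to those inputs, and the proofs are unchanged. Then (1) is a linear program. On the event of Theorem 5, each prediction costs $T^{O(\alpha)}$ operations after polynomial-time preprocessing.

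### Learning and performance guarantees

Fix a measurable weight $W\ge1$, and write $D_R=\{W\le R\}$. Let $\mathcal B$ be a Banach space of real measurable functions with $1\in\mathcal B$ and $|\varphi|\le\|\varphi\|W$.

**Assumption 1 (Dissipation).** For every $\lambda>0$ there is $C_\lambda$ such that $P_uW\le\lambda W+C_\lambda$ for all $u\in\mathcal U$.

**Assumption 2 (Compactness).** The set $\{M_a\varphi: a\in\mathcal U\times\mathcal Y,\ \|\varphi\|\le1\}$ is a relatively compact subset of $\mathcal B$.

**Assumption 3 (Irreducibility).**

(i) There is $R_0$ such that $\inf_a\inf_{D_R}M_a\mathbf 1_{D_{R_0}}>0$ for every $R$.

(ii) For all $R,\zeta>0$ there is $\zeta'>0$ such that, for all letters $a$, all $\|\varphi\|\le1$ and all $x,x'\in D_R$,
$$M_a(\varphi^+)(x)\ge\zeta\ \Longrightarrow\ M_a(\varphi^+)(x')\ge\zeta' .$$

**Assumption 4 (Analytic actuation).** The map $u\mapsto P_u$ extends to an entire function on $\mathbb C^d$, valued in the bounded operators on bounded measurable functions. We write $\Gamma(R)$ for its largest norm on $|u|_\infty\le R$.

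Assumption 4 concerns only the input. By a change of measure, it holds when the actuators shift Gaussian noise, even if the dynamics are discontinuous in the state.

Fix $L_0<\infty$, and call an initial law *admissible* if $\pi(W)\le L_0$.

**Theorem 5.** *Suppose Assumptions 1–4 hold, and let $\varepsilon\in(0,1/2)$. There is $\alpha_0>0$ such that, for each $\alpha\in(0,\alpha_0]$, there are $\kappa$ and $T_0$ with the following property. If $T\ge T_0$ and training starts from an admissible law, then with probability at least $1-1/T$,*
$$\left|\log\frac{\hat p(y\mid w,u)}{p_\pi(y\mid w,u)}\right|\le\Delta:=T^{-1/2+\varepsilon}$$
*simultaneously for all admissible $\pi$, all $u\in\mathcal U$ and $y\in\mathcal Y$, and all records with $|w|\ge\kappa\log T$.*

The constants may depend on the system. Coin flips of unknown bias satisfy the assumptions, so the exponent $1/2$ cannot be improved.

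**Corollary 6.** *On the same event, the following hold after every such record and for every horizon $n$.*

*(a) For every causal controller and every event $A$ determined by the next $n$ letters, the probability computed from $\hat p$ satisfies*
$$e^{-n\Delta}\,\mathbb P(A)\le\hat{\mathbb P}(A)\le e^{n\Delta}\,\mathbb P(A).$$

*(b) For every stage cost $\mathsf C(u,y)\in[0,1]$, dynamic programming on $\hat p$, to accuracy $\Delta$ per stage, gives a controller whose expected average cost on the true system is within $O(\Delta\log T)$ of the best causal output-feedback controller. The constant does not depend on $n$ or $\mathsf C$.*

If $|\mathcal Y|\ge2$, a run of $n$ identical readings has probability $e^{-\Omega(n)}$. Part (a) gives this probability within a factor $1+o(1)$ for all $n\le T^{1/2-2\varepsilon}$.

**Theorem 7.** *Both flow models described in Results satisfy Assumptions 1–4, for every $\nu>0$ and every compact $\mathcal U$.*

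**Proposition 8.** *For every $\varepsilon>0$ and every estimator, there is a uniformly ergodic system with binary readings and exponentially fading memory on which the following holds. For infinitely many $T$, with probability at least $1/5$, the worst prediction error over records of length at least $T$ exceeds $T^{-\varepsilon}$.*

## Supplementary Material

Constants $C$ may change between lines. They never depend on $T$, on a record, or on a law in the set $\Pi$ defined below.

### A. Comparison and forgetting

Enlarge $R_0$ so that $R_0\ge2L_0$. Put $D=D_{R_0}$ and $c_0=\inf_a\inf_DM_a\mathbf 1_D>0$. Assumption 1 gives $P_uW\le\frac{c_0}2W+C\mathbf 1_{D_R}$ for some $R$. Assumption 3(i) then gives a constant $C'$ with
$$M_aW\le\tfrac{c_0}2W+C'M_a\mathbf 1_D .$$

Take $L=\max(2C',2L_0)$, and let $\Pi$ be the convex set of laws with $\pi(W)\le L\pi(D)$. By Markov's inequality, it contains every admissible law. For $\pi\in\Pi$, we have $\pi M_aW\le(L/2+C')\,\pi M_a\mathbf 1_D$. Consequently,
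$$\pi^a\in\Pi,\qquad \pi(W)\le L,\qquad \pi(D)\ge1/L,\qquad \pi(\beta_a)\ge c:=c_0/L. \tag{2}$$

The next lemma belongs to the theory of filter and Feynman–Kac stability[10–12]. We prove the uniform version that we need.

**Lemma 9.** *There are $C_0\ge1$ and $\rho\in(0,1)$ such that, for all $\pi,\pi'\in\Pi$, records $w$ and $\varphi\in\mathcal B$,*
$$\|M_w\|\le C_0\,\pi(\beta_w),\qquad \pi'(\beta_w)\le C_0\,\pi(\beta_w), \tag{3}$$
$$|\pi^w(\varphi)-\pi'^{\,w}(\varphi)|\le C_0\rho^{|w|}\|\varphi\|. \tag{4}$$

*Proof.* We first show that for every $\lambda>0$ there is $C'_\lambda$ with
$$\|M_a\varphi\|\le\lambda\|\varphi\|+C'_\lambda\,\pi(M_a|\varphi|) \tag{5}$$
for all $a$, $\varphi$ and $\pi\in\Pi$. Otherwise there are unit vectors $\varphi_n$ with $\|M_{a_n}\varphi_n\|>\lambda$ and $\pi_n(M_{a_n}|\varphi_n|)\to0$. By (2), $\inf_DM_{a_n}\varphi_n^\pm\to0$. Assumption 3(ii) then gives $M_{a_n}\varphi_n\to0$ pointwise. Assumption 2 makes this convergence hold in norm, a contradiction.

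*Comparison.* Let $\underline q(w)=\inf_{\pi\in\Pi}\pi(\beta_w)$. By (2), $\underline q(aw)\ge c\,\underline q(w)$. For $\|\varphi\|\le1$,
$$\pi(M_a|M_w\varphi|)\le\pi(M_{aw}W)\le L\pi(\beta_{aw}).$$
Apply (5) with $\lambda=c/2$ and take the infimum over $\pi$. This gives
$$\frac{\|M_{aw}\|}{\underline q(aw)}\le\frac12\,\frac{\|M_w\|}{\underline q(w)}+C.$$
The first bound in (3) follows by induction. The second follows from $\pi'(\beta_w)\le L\|1\|\|M_w\|$.

*Forgetting.* Let $w=a_1\cdots a_n$, and suppose $\|\varphi\|\le1$ and $\pi^w(\varphi)=0$. Put
$$\pi_t=\pi^{a_1\cdots a_t},\qquad p_t=\pi_{t-1}(\beta_{a_t}),\qquad \psi_n=\varphi,\qquad \psi_{t-1}=M_{a_t}\psi_t/p_t .$$
Then $\pi_t(\psi_t)=0$, and (3) gives $\|\psi_s\|\le C_0\|\psi_t\|$ for $s\le t$. The numbers $m_t=\pi_t(|\psi_t|)$ satisfy $m_n\le L$ and
$$m_t-m_{t-1}=\frac2{p_t}\,\pi_{t-1}\big(\min\{M_{a_t}\psi_t^+,M_{a_t}\psi_t^-\}\big). \tag{6}$$

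Suppose $\|\psi_0\|>1/2$. Then $1/(2C_0)\le\|\psi_t\|\le C_0$ for every $t$, so $\|M_{a_t}\psi_t\|\ge c/(2C_0)$. By (5), the two equal numbers $\pi_{t-1}(M_{a_t}\psi_t^\pm)$ exceed a fixed $\zeta>0$.

By Assumption 1, the complement of $D_R$ contributes at most $C_0L(\lambda+C_\lambda/R)$ to each of them. Fix $\lambda$ and $R\ge R_0$ so that this is at most $\zeta/2$. Each function $M_{a_t}\psi_t^\pm$ is then at least $\zeta/2$ somewhere in $D_R$. By Assumption 3(ii), both are uniformly bounded below on $D$. Thus every increment (6) exceeds a fixed positive number, which bounds $n$.

Hence there is $n_0$ such that $\|\psi_{t-n_0}\|\le\frac12\|\psi_t\|$ in every such sequence. Iterating gives $\|M_w\varphi\|\le C\rho^{|w|}\pi(\beta_w)$. For general $\varphi$, apply this to $\varphi-\pi^w(\varphi)$, integrate against $\pi'$, and divide by $\pi'(\beta_w)$. This proves (4), after enlarging $C_0$. ∎

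For $\pi\in\Pi$, write $q(w)=\pi(\beta_w)$. Since $q(vw)=q(v)\pi^v(\beta_w)$, we obtain
$$C_0^{-1}q(v)q(w)\le q(vw)\le C_0\,q(v)q(w). \tag{7}$$

### B. Short records control long records

**Lemma 10.** *For all $\eta>0$ and $\mu\in(0,1)$ there is $C_{\eta,\mu}$ with the following property. For every $\pi\in\Pi$, $\varphi\in\mathcal B$, $\psi\in\mathcal B^*$ and $\ell\ge0$, the function $f(w)=\psi(M_w\varphi)/q(w)$ satisfies*
$$\sup_we^{-\eta|w|}|f(w)|\le2\sup_{|v|\le\ell}|f(v)|+C_{\eta,\mu}\,\mu^\ell\|\psi\|\|\varphi\| .$$

The proof follows a record that nearly attains the supremum. Along it, a suitable seminorm grows exponentially. Subtracting a much earlier vector therefore barely changes this seminorm, while compactness lets the subtraction remove almost all of the norm.

*Proof.* Normalize $\|\psi\|=\|\varphi\|=1$, and define
$$|\xi|_*=\sup_ve^{-\eta|v|}\frac{|\psi(M_v\xi)|}{q(v)}\le C_0\|\xi\| .$$
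The quantity to bound is $S=|\varphi|_*$. Choose $w=a_n\cdots a_1$ with $e^{-\eta n}|f(w)|\ge S/2$. If $n\le\ell$, we are done. It therefore suffices to prove $S\le C_{\eta,\mu}\mu^n$.

Put $w_t=a_t\cdots a_1$, and define
$$Q_t=\frac{q(w_{t-1})}{q(w_t)}M_{a_t},\qquad Q_{t,s}=Q_t\cdots Q_{s+1}.$$
With $C_1=C_0^2$, inequalities (3) and (7) give
$$\|Q_{t,s}\|\le C_1,\qquad |Q_{t,s}\xi|_*\le C_1e^{\eta(t-s)}|\xi|_*. \tag{8}$$

Every $Q_t$ maps the unit ball into the relatively compact set $\{M_a\xi: a\in\mathcal U\times\mathcal Y,\ \|\xi\|\le C_0/c\}$. Partition this set into $J$ cells of diameter at most $\mu/C_1$. Choose an integer $n_1\ge1$ with
$$2C_1^3J\sum_{i\ge n_1}e^{-\eta i}\le\tfrac14. \tag{9}$$

*Construction.* Start from $\xi_0=\varphi$. At time $t$, put $\tilde\xi_t=Q_t\xi_{t-1}$, and label $t$ by the cell containing $\tilde\xi_t/\|\xi_{t-1}\|$. Let $s(t)\le t$ be the first time with this label. If $t-s(t)\ge n_1$, call $t$ a *cancellation time* and set
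$$\xi_t=\tilde\xi_t-\omega_t\tilde\xi_{s(t)},\qquad \omega_t=\frac{\|\xi_{t-1}\|}{\|\xi_{s(t)-1}\|}.$$
Otherwise set $\xi_t=\tilde\xi_t$. If some $\xi_t$ vanishes, set all later vectors to zero and make no further cancellations.

*The norm becomes small.* At a cancellation time, $\|\xi_t\|\le(\mu/C_1)\|\xi_{t-1}\|$. By (8), each whole run between cancellations multiplies the norm by at most $C_1$. Thus $\|\xi_t\|\le C_1\mu^i\|\xi_s\|$ when $(s,t]$ contains $i$ cancellation times. Unless the sequence vanishes, at most $Jn_1$ times are not cancellation times. In either case,
$$\omega_t\le C_1,\qquad \|\xi_n\|\le C_1\mu^{n-Jn_1}. \tag{10}$$

*The seminorm stays large.* Summing over cancellation times $j$, we have
$$\xi_t=Q_{t,0}\varphi-\sum_{j\le t}\omega_jQ_{t,j}\tilde\xi_{s(j)}. \tag{11}$$
The same formula with $j<t$ gives $\tilde\xi_t$.

We claim that $|\tilde\xi_t|_*\le2C_1e^{\eta t}S$ for all $t$. Suppose this holds at earlier times. Since $s(j)$ takes at most $J$ values, (8)–(10) show that the terms of the sum in (11) have total seminorm at most
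$$2C_1^3e^{\eta t}S\sum_je^{-\eta(j-s(j))}\le\tfrac14e^{\eta t}S. \tag{12}$$
Together with $|Q_{t,0}\varphi|_*\le C_1e^{\eta t}S$, this proves the claim by induction.

Finally, $|Q_{n,0}\varphi|_*\ge|f(w)|\ge e^{\eta n}S/2$. By (10)–(12),
$$\tfrac14e^{\eta n}S\le|\xi_n|_*\le C_0C_1\mu^{n-Jn_1}.$$
The numbers $J$ and $n_1$ depend only on $\eta$, $\mu$ and the system. ∎

### C. The warm-up estimate

Let $\pi_j$ be the law of the state at the start of training block $j$, given all earlier phases and readings. In Sections C and D, put
$$\bar\pi=\frac1m\sum_{j=1}^m\pi_j,\qquad q(w)=\bar\pi(\beta_w).$$
The law $\bar\pi$ is random. It belongs to $\Pi$ by convexity, so all preceding bounds apply to it. Define
$$\Lambda=(4\chi)^{1+1/\varepsilon_1},\qquad \alpha_0=\frac{\varepsilon_1}{3\log\big(2^d\,\Gamma(r\Lambda)/c\big)} .$$

**Lemma 11.** *If $\alpha\le\alpha_0$ and $T$ is large, then with probability at least $1-1/T$, every record with $|v|\le3\ell$ satisfies $|\hat q(v)/q(v)-1|\le\delta$.*

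*Proof.* Fix $n\le3\ell$ and $\mathbf y\in\mathcal Y^n$. By Assumption 4, $q$ is an entire function of the $dn$ input coordinates. It is bounded by $\Gamma(r\Lambda)^n$ on the polydisc of radius $r\Lambda$. Substitute $\mathbf u_i=r(z_i+z_i^{-1})/2$ and apply Cauchy's estimate on $|z_i|=\Lambda$. The Chebyshev coefficients of $q$ then satisfy
$$|\Theta_{k,\mathbf y}|\le\Gamma(r\Lambda)^n(2/\Lambda)^{\|k\|_1}.$$

Given the past, the $j$th term in the average $\hat\Theta_{k,\mathbf y}$ has mean equal to the corresponding coefficient for $\pi_j$. Hence $\hat\Theta_{k,\mathbf y}-\Theta_{k,\mathbf y}$ is an average of martingale differences bounded by $2^{\|k\|_1+1}$. The number of estimated coefficients is polynomial in $T$. By Azuma's inequality, with probability at least $1-1/T$, all of them satisfy
$$|\hat\Theta_{k,\mathbf y}-\Theta_{k,\mathbf y}|\le C\,2^{\|k\|_1}T^{-1/2}\log T .$$

At most $2^{j+dn}$ indices have $\|k\|_1=j$, and their Chebyshev products are bounded by $\chi^j$ on $\mathcal U^n$. Summing over $j\le N$ and $j>N$ gives
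$$|\hat q(v)-q(v)|\le C\,2^{dn}(4\chi)^NT^{-1/2}\log T+2^{dn}\Gamma(r\Lambda)^n(4\chi/\Lambda)^N .$$
Here $(4\chi)^N\le4\chi T^{\varepsilon_1}$ and $(4\chi/\Lambda)^N\le1/T$. Also $q(v)\ge c^n$ and $(2^d\Gamma(r\Lambda)/c)^n\le T^{\varepsilon_1}$. The relative error is therefore $O(T^{-1/2+2\varepsilon_1}\log T)$, which is at most $\delta$ for large $T$. ∎

### D. Proof of Theorem 5

Work on the event of Lemma 11. The remaining argument is deterministic.

Fix an integer $K\ge2$ with $\rho^{K\ell}\le1/T$ for all large $T$, and put $\kappa=K\alpha$. Set
$$\eta=\frac{\varepsilon_1}{4\alpha K(K+1)},\qquad B=2e^{\eta(K+1)\ell},$$
so that $B^{2K}=O(T^{\varepsilon_1/2})$. Fix $\mu$ with $\mu^\ell\le T^{-3}$ for large $T$.

Write $\bar\beta_w=\beta_w/q(w)$. These vectors have bounded norm by (3). For $\varphi\in\mathcal B$, define its *profile* on $\mathcal S$ by $[\varphi](v)=\bar\pi^v(\varphi)$.

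*Two consequences of Lemma 10.* Let $|w|\le(K+1)\ell$ and let $T$ be large. Taking $\psi=\bar\pi$ gives
$$|\bar\pi^w(\varphi)|\le B\|[\varphi]\|_\infty+T^{-1}\|\varphi\|. \tag{13}$$
Taking $\varphi=1$ gives, for every $\psi\in\mathcal B^*$,
$$|\psi(\bar\beta_w)|\le B\sup_{z\in\mathcal S}|\psi(\bar\beta_z)|+\frac{\|\psi\|}{2T}.$$
The right side is the support function of $B\operatorname{conv}\{\pm\bar\beta_z:z\in\mathcal S\}$ plus a ball of radius $1/(2T)$. By the Hahn–Banach theorem, there is a finitely supported $\theta^*$ with
$$\|\theta^*\|_1\le B,\qquad \Big\|\bar\beta_w-\sum_{z\in\mathcal S}\theta^*_z\bar\beta_z\Big\|\le T^{-1}. \tag{14}$$

*One regression step.* Define $G_b$ as $\hat G_b$, with $q$ in place of $\hat q$. Then $G_b(\cdot,z)=[M_b\bar\beta_z]$. Lemma 11 and (7) give
$$|\hat G_b(v,z)-G_b(v,z)|\le C\delta\,q(b). \tag{15}$$

Fix $a=(u,y)$, and write $s_j=b_j\cdots b_1$. Suppose that, for some $j<K$ and $E\ge\delta$,
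$$\|F_j^y-[\beta_{s_ja}]\|_\infty\le E\,q(s_ja). \tag{16}$$
By (15), this holds at $j=0$ with $E=C\delta$. We show that it holds at $j+1$ with $CB^2E$ in place of $E$.

Problem (1) is homogeneous, so divide $F_j^y$ and $\theta$ by $q(s_ja)$. By (14)–(16), the vector $\theta^*$ for the record $s_ja$ has objective at most $CBE$. The selected $\theta$ therefore also has objective at most $CBE$. It follows that the residual $\varphi=\bar\beta_{s_ja}-\sum_z\theta_z\bar\beta_z$ satisfies
$$\|[\varphi]\|_\infty\le CBE,\qquad \|\varphi\|\le C(1+\|\theta\|_1)\le CBE/\delta .$$

Put $b=b_{j+1}$. Since $T\delta\ge1$, inequality (13) gives $|\bar\pi^{vb}(\varphi)|\le CB^2E$ for all $v\in\mathcal S$. Now
$$[M_b\bar\beta_{s_ja}](v)-(\hat G_b\theta)(v)=\bar\pi^v(\beta_b)\,\bar\pi^{vb}(\varphi)+\big((G_b-\hat G_b)\theta\big)(v).$$
By (3) and (15), this has absolute value at most $CB^2E\,q(b)$. Multiplying by $q(s_ja)$ and using (7) completes the step.

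*Accuracy of the iterates.* Thus (16) holds for every $j\le K$ reached by the algorithm, with
$$E\le C(CB^2)^K\delta=O(T^{\varepsilon_1/2}\delta)=o(\tau).$$
By (3), $[\beta_{s_ja}]\ge q(s_ja)/C_0$, so $F_j^y$ has relative error $o(\tau)$. Since $\sum_y\beta_{s_j(u,y)}=\beta_{s_j}$, we obtain
$$|\hat p_j(y\mid v)-p_{\bar\pi}(y\mid vs_j,u)|\le\tau\qquad(v\in\mathcal S). \tag{17}$$

*Stopping.* By (4) and (17), the test in step 4 succeeds at some $j\le K$. Let $s=s_j$ at the first success. Then
$$|p_{\bar\pi}(y\mid vs,u)-p_{\bar\pi}(y\mid s,u)|\le5\tau\qquad(v\in\mathcal S).$$
The function $\varphi=\big(\beta_{sa}-p_{\bar\pi}(y\mid s,u)\beta_s\big)/q(s)$ has bounded norm. For every record $z$,
$$\bar\pi^z(\varphi)=\frac{\bar\pi^z(\beta_s)}{q(s)}\big(p_{\bar\pi}(y\mid zs,u)-p_{\bar\pi}(y\mid s,u)\big).$$
The prefactor lies in $[C_0^{-1},C_0]$, so $\|[\varphi]\|_\infty\le C\tau$.

Choose $z$ so that $zs$ consists of the last $K\ell$ letters of $w$. By (13) and (17),
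$$|\hat p(y\mid w,u)-p_{\bar\pi}(y\mid zs,u)|\le CB\tau .$$
By (2) and (4), $p_{\bar\pi}(y\mid zs,u)$ is within $C/T$ of $p_\pi(y\mid w,u)$ for every admissible $\pi$. Finally, $p_\pi\ge c$ and $B\tau=o(\Delta)$. This proves the theorem. ∎

### E. Proof of Corollary 6

It suffices to consider deterministic controllers, by conditioning on any random seed. Part (a) follows by multiplying $n$ conditional probabilities and summing over $A$.

For (b), set $\hat V_0=0$ and
$$\hat V_n(w)=\inf_u\sum_y\hat p(y\mid w,u)\big[\mathsf C(u,y)+\hat V_{n-1}(w(u,y))\big].$$
By Section D, both $\hat p$ and $\hat V_n$ depend only on the last $h=K\ell$ letters. Let $o_n$ be the oscillation of $\hat V_n$ over records of length at least $\kappa\log T$. Clearly $o_n\le n$.

Let $n\ge h$. Starting after $w$, follow for $h$ steps a controller that is arbitrarily close to optimal after $w'$. By (a) and (3), the two learned laws of these $h$ letters have likelihood ratio at least $e^{-2h\Delta}/C_0\ge1/(2C_0)$. They can therefore be coupled to agree with that probability, and agreement makes the remaining values equal. Hence
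$$o_n\le h+\big(1-\tfrac1{2C_0}\big)o_{n-h},$$
which gives $o_n\le2C_0h$ for all $n$.

Replacing $\hat p$ by $p_\pi$ changes each sum in the recursion by at most $\Delta'=(1+2C_0h)\Delta$. By telescoping, every controller has true expected total cost at least $\hat V_n(w)-n\Delta'$. The planned controller has cost at most $\hat V_n(w)+n(\Delta'+\Delta)$. ∎

### F. Proof of Theorem 7

**Three dimensions.** Take $W(x)=e^{\|x\|}$, with the $L^2$ norm. Let $\mathcal B$ consist of the measurable functions with finite norm $\sup|\varphi|/W$. The strong energy inequality and Poincaré's inequality give $\|S_s(x)\|\le\varrho\|x\|$ for $s\ge1$, where $\varrho<1$. The gust covariance is trace class, since the Stokes eigenvalues grow as $j^{2/3}$. Fernique's theorem gives
$$P_uW\le CW^\varrho, \tag{18}$$
which implies Assumption 1.

We use the estimate of Foias, Guillopé and Temam[13]:
$$\sup_{x\in D_R}\int_0^2\|\mathsf AS_s(x)\|^{2/3}\,ds<\infty. \tag{19}$$
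We recall its derivation from standard facts[14]. The solution $v=S_s(x)$ is strong on an open set of times of full measure. On each component, $Y=1+\|\nabla v\|^2$ satisfies $Y'+\nu\|\mathsf Av\|^2\le CY^3$, and $Y$ diverges at any finite right endpoint. Dividing by $Y^2$ and integrating gives
$$\nu\int_0^2\|\mathsf Av\|^2Y^{-2}\le1+C\int_0^2Y .$$
The energy inequality bounds the right side on $D_R$, and Hölder's inequality gives (19).

The Cameron–Martin space of $\gamma$ is $\mathcal H=\operatorname{dom}\mathsf A^{11/12}$, into which $\operatorname{dom}\mathsf A$ embeds compactly. For $z\in\mathcal H$, let $\mathcal E_z$ be the density of the translate of $\gamma$ by $z$. The map $z\mapsto\mathcal E_z$ is continuous into $L^1(W\gamma)$. The Cameron–Martin formula gives
$$P_u\varphi(x)=\mathbb E\big[\varphi(S_s(x)+Z)\,\mathcal E_{\mathsf f(u)}(Z)\big].$$
Since $u\mapsto\mathcal E_{\mathsf f(u)}$ extends to an entire $L^1(\gamma)$-valued function, Assumption 4 holds.

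The kernel $P_u(x,\cdot)$ has density $k_{x,u}=\int_1^2\mathcal E_{S_s(x)+\mathsf f(u)}\,ds$ with respect to $\gamma$. Let $x\in D_R$. By (19), the times with $\|\mathsf AS_s(x)\|>J$ contribute $O_R(J^{-2/3})$ in $L^1(W\gamma)$. At the other times, the shift lies in a fixed compact subset of $\mathcal H$. Hence
$$\{k_{x,u}:x\in D_R,\ u\in\mathcal U\}\ \text{ is relatively compact in }L^1(W\gamma). \tag{20}$$
The same splitting shows that $k_{x,u}$ is continuous in $u$, uniformly over $x\in D_R$.

Given letters $(u_n,y_n)$ and functions with $\|\varphi_n\|\le1$, pass to a subsequence along which $u_n$ converges and $g_{y_n}\varphi_n/W$ converges weak-$*$ in $L^\infty(\gamma)$. By (20), $P_{u_n}(g_{y_n}\varphi_n)$ converges uniformly on each $D_R$. By (18), it converges in $\mathcal B$. This proves Assumption 2.

Finally, let $0\le\psi\le W$. By (20), if $P_u\psi(x)\ge\zeta$ at some $x\in D_R$, then $\gamma(\min\{\psi,1\})$ is bounded below in terms of $\zeta$ and $R$. In the other direction, Cauchy–Schwarz gives
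$$\gamma(\mathcal E_z\psi)\ge e^{-\|z\|_{\mathcal H}^2}\,\gamma(\min\{\psi,1\})^2 .$$
For every $x'\in D_R$, (19) bounds the shift uniformly in $\mathcal H$ for at least half of the times in $[1,2]$. Thus
$$P_u\psi(x')\ge c_R\,\gamma(\min\{\psi,1\})^2,\qquad c_R>0 .$$
Taking $\psi=g_y\mathbf 1_{D_{R_0}}$ with $R_0$ large proves Assumption 3(i). Taking $\psi=g_y\varphi^+$ proves Assumption 3(ii).

**Two dimensions.** Take $W(x)=e^{\eta_0\|x\|^2}$ with $\eta_0>0$ small. Let $\mathcal B$ consist of the $C^1$ functions with finite norm $\sup(|\varphi|+\|\nabla\varphi\|)/W$, where $\nabla$ now denotes the derivative in the state. Let $\Phi(x)$ be the random time-one solution with $u=0$. We use four known facts.

- **Moments** ([15, Lemma 4.10] and [16]). There is $\varrho<1$ with $\mathbb EW(\Phi(x))^k\le CW(x)^{\varrho k}$ for $1\le k\le8$. For every $\eta'>0$, $\mathbb E\|\nabla\Phi(x)\|^4\le C_{\eta'}e^{\eta'\|x\|^2}$.
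- **Gradient estimate** ([16, Proposition 5.3]). For every $u$ and all $\eta',\lambda>0$, there is $C$ with
$$\|\nabla P_u\varphi(x)\|\le e^{\eta'\|x\|^2}\Big(C\sqrt{P_u|\varphi|^2(x)}+\lambda\sqrt{P_u\|\nabla\varphi\|^2(x)}\Big). \tag{21}$$
- **Parabolic smoothing** ([17, Chapter 2]). Almost surely, $\Phi$ maps weakly convergent sequences of vorticities to norm-convergent sequences.
- **Full support.** Every $P_0(x,\cdot)$ charges every nonempty open set. This follows from approximate controllability[18], parabolic smoothing, and the support of Wiener measure.

By Girsanov's theorem, $P_u\varphi(x)=\mathbb E[\varphi(\Phi(x))\mathcal E_u]$. The density $\mathcal E_u$ does not depend on $x$, and it is entire in $u$ with values in $L^2$. This gives Assumption 4.

By Hölder's inequality and the moment bounds, $P_uW\le CW^\varrho$, which gives Assumption 1. The same bounds show that $P_u$ is bounded on $\mathcal B$ and norm-continuous in $u$, and that for some $\varrho'<1$,
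$$|P_u\varphi|+\|\nabla P_u\varphi\|\le C\|\varphi\|W^{\varrho'}. \tag{22}$$

The ball $D_R$ is weakly sequentially compact. By smoothing, the laws $P_0(x,\cdot)$ with $x\in D_R$ form a weakly compact family. They are therefore tight, and by full support they give uniformly positive mass to each nonempty open set. Cauchy–Schwarz with $\mathcal E_u$ and $\mathcal E_u^{-1}$ extends both properties uniformly to $u\in\mathcal U$.

A bounded sequence $\psi_n$ in $\mathcal B$ is uniformly Lipschitz on bounded sets, so a subsequence converges uniformly on compact sets. Along it, tightness and the bound on $P_uW^4$ give $\sup_{D_R}P_u|\psi_n-\psi_{n'}|^2\to0$. Since $\lambda$ in (21) is arbitrary, $P_u\psi_n$ and its derivative are uniformly Cauchy on each $D_R$. By (22), the sequence is Cauchy in $\mathcal B$. Thus each $P_u$ is compact. Norm continuity in $u$ and boundedness of multiplication by $g_y$ give Assumption 2.

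Each $g_y$ is bounded below by a positive constant on some ball, which gives Assumption 3(i). For (ii), let $\psi=g_y\varphi^+$ with $\|\varphi\|\le1$, and suppose $P_u\psi(x)\ge\zeta$ at some $x\in D_R$. By tightness and the moment bounds, $\psi\ge\zeta/2$ at some point of a compact set depending only on $R$ and $\zeta$. By the uniform local Lipschitz bound, $\psi\ge\zeta/4$ on one of finitely many fixed balls. Each of these balls has uniformly positive probability from $D_R$. ∎

### G. Proof of Proposition 8

Choose $\rho\in(2^{-\varepsilon},1)$ and signs $\sigma_0,\sigma_1,\dots$ The state is a nonnegative integer, initially zero. From $x$, it moves to $x+1$ and reports $1$ with probability $\frac12+\frac14\sigma_x\rho^x$. Otherwise it returns to zero and reports $0$.

The return probability is at least $1/4$, so the chain is uniformly ergodic. Records that share their last $h$ readings give predictions within $\rho^h$ of each other.

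The probability of visiting $n$ during training is at most $C_\rho T2^{-n}$. Choose $n=\log_2T+O(1)$ so that this is at most $1/2$. If $n$ is not visited, the likelihood of the data does not involve $\sigma_n$.

Now take independent uniform signs, and consider the record of $T$ zeros followed by $n$ ones. With probability at least $1/4$, any estimator errs there by at least $\rho^n/4$, which exceeds $T^{-\varepsilon}$ for large $T$. By the reverse Fatou lemma, some fixed sign sequence has an error probability whose limit superior is at least $1/4$. ∎
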